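# Voting with Partial Orders: When Voters Never Need to Lie

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a voting rule *sincere* if every ballot can be replaced by one that states only comparisons the voter really holds (at least one) and that never gives her a worse winner, whatever the other ballots and the tie-breaking order. For ballots that are linear orders, this is strategy-proofness. We study it for four or more alternatives. With weak orders, every neutral sincere rule is trivial or has a dictator. With partial orders, the Uniform Plurality and Uniform Anti-Plurality rules are sincere. We characterise all sincere positional scoring rules for partial orders that satisfy a local monotonicity axiom. A classical scoring rule extends to such a rule if, and only if, it uses at most four distinct scores.

## 1 Introduction

A voter who must rank all alternatives can depart from the truth only by saying something false. By the theorem of Gibbard (1973) and Satterthwaite (1975), any reasonable rule for three or more alternatives sometimes rewards her for doing so. A voter who may submit a partial order has a second option: she can leave some of her comparisons unstated. We ask whether a rule can be designed so that this is always enough, in the sense that silence achieves whatever a lie would achieve.

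**Example 1.** A committee is choosing between Athens, Bergen, Cork, and Delft as the venue for a workshop. One member ranks them $a\succ b\succ c\succ d$. She expects a dead heat either between $a$ and $b$ or between $c$ and $d$, but she does not know which. To be sure of winning both races under approval voting, she must approve exactly $a$ and $c$. Her ballot then says, falsely, that she prefers Cork to Bergen.

Suppose instead that ballots are partial orders, and that an alternative earns a point whenever nothing is placed above it. She can now report just $a\succ b$ and $c\succ d$. The points are the same, and all she has said is true. △

The second rule in this example is the *Uniform Plurality* rule of Endriss and Fioravanti (2024). They characterise the extensions of Plurality and Anti-Plurality to partial orders, and they ask how other scoring rules might be extended. Their reason for admitting partial orders is that complete rankings demand too much of voters. We show that there is also a strategic reason, which applies even when all voters have complete rankings, and we use it to answer a version of their question. For four or more alternatives, we have two main results.

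The first is a characterisation (Theorem 6). Consider the nontrivial positional scoring rules under which adding a single comparison $a\succ b$ can only move the outcome towards $a$ or away from $b$. Such a rule makes lying unnecessary exactly when it belongs to what we call the *Four-Grade Class*. It follows that a classical scoring rule has an extension of this kind exactly when it uses at most four distinct scores. For Plurality and Anti-Plurality, the extension must be the corresponding uniform rule, except for the score of alternatives that a ballot compares to nothing. If a voter must also be able to keep all her true statements, only the mixtures of Plurality and Anti-Plurality extend (Theorem 9).

The second is an impossibility result (Theorem 10), which shows that indifference cannot take the place of incomparability. When preferences and ballots are weak orders, every neutral rule that makes lying unnecessary is trivial or has a dictator. This theorem is not confined to scoring rules, and it assumes neither anonymity nor efficiency. With a monotonicity axiom added, it holds even if all true preferences are linear orders.

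The idea of avoiding the Gibbard–Satterthwaite Theorem by giving each voter several truthful ballots is not new. Brams and Fishburn (1978) show that undominated approval ballots include a voter's best alternatives and exclude her worst, an observation on which our positive result builds. They deduce that voters with at most three preference levels never need to reverse a preference, and they show that this fails with more levels. Endriss (2007, 2013) and Endriss et al. (2009) study sincere best responses for a voter who knows the other ballots. Closest to Theorem 10 is an unpublished manuscript by Smith (2006). It argues, under further assumptions on the rule, that with four candidates and incomplete information neither rankings with ties nor ratings can guarantee a best response free of reversals. Small (2010) studies the narrower requirement that voters never need to misreport their favourite.

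For incomplete preferences, Kruger and Terzopoulou (2020) distinguish manipulation by adding, omitting, and flipping comparisons, and they study which positional scoring rules are immune to each. We adopt their distinction, but change the benchmark: we compare a lie with the best available omission rather than with the whole truth.

Section 2 sets out the model, the rules, and the axioms. Section 3 contains the results, and Section 4 summarises them.

## 2 The Model

We use the model of Endriss and Fioravanti (2024), to which we add a way of comparing two ballots from one voter's point of view.

### 2.1 Preferences, Ballots, and Outcomes

There is a finite set $A$ of $m\geq 3$ alternatives. A *preference* is a strict partial order $P$ on $A$, viewed as a set of pairs. If $(x,y)\in P$, then $x$ is *above* $y$. We write $u_P(x)$ and $d_P(x)$ for the numbers of alternatives above and below $x$. The *top* $T(P)$ consists of the alternatives with $u_P(x)=0$, and the *bottom* $B(P)$ of those with $d_P(x)=0$. Alternatives in both sets are *isolated*. The others fall into three sets:
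$$P^+=T(P)\setminus B(P),\qquad P^-=B(P)\setminus T(P),\qquad P^\circ=A\setminus(T(P)\cup B(P)).$$
Exchanging the names of $x$ and $y$ in $P$ gives $P^{xy}$.

A *weak order* is a preference whose incomparability relation is transitive, so that it ranks a partition of $A$ into indifference classes. We write $[a]$, $[ab]$, and $[abc]$ for the weak orders with two classes whose first class consists of the listed alternatives. A *ballot language* is a set of preferences closed under renaming alternatives. We mainly use the language $\mathcal D$ of all preferences and the language $\mathcal W$ of weak orders.

A *profile* assigns a ballot to each voter in a finite electorate $N\subset\mathbb N$. A *voting rule* $F$ maps each profile to a non-empty subset of $A$, the *outcome*. It is *trivial* if the outcome is always $A$. Unless stated otherwise, the language is $\mathcal D$.

Ties are broken by a linear order $\tau$ that voters need not know. The *$\tau$-winner* is the $\tau$-first member of the outcome. Fix $N$, a voter $i\in N$, and distinct $x,y\in A$. Changing $i$'s ballot from $Q$ to $R$ *can replace $x$ by $y$* if, for some ballots of the others and some $\tau$, the $\tau$-winner is $x$ under $Q$ and $y$ under $R$. For an old outcome $X$ and a new outcome $Y$, such a $\tau$ exists if, and only if,
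$$x\in X,\qquad y\in Y,\qquad \{x,y\}\not\subseteq X\cap Y. \tag{1}$$
Necessity is clear. For sufficiency, let $\tau$ begin with $y,x$ if $y\notin X$, and with $x,y$ otherwise.

**Definition 1.** Ballot $R$ is **as good as** ballot $Q$ for preference $P$ if there is no $(x,y)\in P$ such that changing $Q$ to $R$ can replace $x$ by $y$.

For a weak order $P$, this says that $R$ always yields a weakly better winner than $Q$. The underlying comparison of sets is due to Fishburn (1972) and Gärdenfors (1979).

### 2.2 Classes of Voting Rules

A *positional scoring function* assigns a real number $s_Q(x)$ to each alternative $x$ in each ballot $Q$, with $s_{\sigma(Q)}(\sigma(x))=s_Q(x)$ for every permutation $\sigma$ of $A$. The corresponding *positional scoring rule* selects the alternatives of greatest total score. The rule is unchanged if we multiply all scores by a positive number, or add a constant to all scores within one ballot and its renamings.

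**Definition 2.** A **counting rule** is a rule induced by scores $s_Q(x)=g(u_Q(x),d_Q(x))$, where $g(u,d)$, defined for $u+d\leq m-1$, is nonincreasing in $u$ and nondecreasing in $d$.

For instance, $g(u,d)=d-u$ gives the Borda rule of Cullinan et al. (2014).

**Definition 3.** A counting rule belongs to the **Four-Grade Class** if $g$ can be chosen so that

1. $g(0,d)=1$ and $g(u,0)=0$ for all $u,d\geq1$, and
2. every value of $g$ lies in $\{0,\,1,\,g(0,0),\,g(1,1)\}$.

It belongs to the **Simple Four-Grade Class** if, in addition, $g(u,d)=g(1,1)$ for all $u,d\geq1$.

A rule in the simple class is determined by two numbers in $[0,1]$, namely $g(0,0)$ and $g(1,1)$. The values $1$ and $0$ give **Uniform Plurality**, which awards a point to each top alternative. The values $0$ and $1$ give **Uniform Anti-Plurality**, which awards a point to each alternative outside the bottom.

### 2.3 Axioms

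We use the four standard axioms of Young (1975). *Anonymity* says that renaming voters leaves the outcome unchanged. *Neutrality* says that renaming alternatives renames the outcome accordingly. *Reinforcement* says that if the outcomes of two disjoint electorates intersect, then the intersection is the outcome of their union. *Continuity* says that if sufficiently many copies of one profile are joined with a second profile, then the outcome is contained in that of the first.

A ballot $R$ is *sincere* for preference $P$ if $\emptyset\neq R\subseteq P$. Thus, a sincere voter neither reverses nor invents a comparison, and she does not vote blank.

**Axiom 1 (Sincerity).** For every electorate and voter, and all $P\neq\emptyset$ and $Q$ in the language, the language contains a ballot $R$ that is sincere for $P$ and as good as $Q$ for $P$.

**Axiom 2 (Linear Sincerity).** The requirement of Axiom 1 holds whenever $P$ is a linear order.

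**Axiom 3 (Strong Sincerity).** The requirement of Axiom 1 holds with $R\supseteq Q\cap P$.

The ballot $R$ may not depend on the other ballots, so these axioms protect a voter whatever her beliefs. If all ballots must be linear orders, each of them amounts to strategy-proofness under every tie-breaking order. The impossibility theorem for set-valued rules in that setting is due to Ching and Zhou (2002).

When $Q$ is changed to $R$, we say that $x$ is *demoted* if $u_R(x)>u_Q(x)$ or $d_R(x)<d_Q(x)$. It is *promoted* if $u_R(x)<u_Q(x)$ or $d_R(x)>d_Q(x)$. Both may happen at once.

**Axiom 4 (Positional Monotonicity).** Changing $Q$ to $R$ can replace $x$ by $y$ only if $x$ is demoted or $y$ is promoted.

Our characterisation needs only the special case in which a single comparison is added.

**Axiom 5 (Local Monotonicity).** If $Q$ and $R=Q\cup\{(a,b)\}$ are both ballots, then changing $Q$ to $R$ can replace $x$ by $y$ only if $x=b$ or $y=a$.

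## 3 Results

We rely on one known characterisation. It is Theorem 1 of Endriss and Fioravanti (2024), which builds on Myerson (1995) and Kruger and Terzopoulou (2020).

**Theorem 1.** *The voting rules on $\mathcal D$ that satisfy Anonymity, Neutrality, Reinforcement, and Continuity are exactly the positional scoring rules.*

For these rules, our axioms become inequalities between scores.

**Lemma 2.** *Consider a positional scoring rule on any ballot language, and let $\delta=s_R-s_Q$. If changing $Q$ to $R$ can replace $x$ by $y$, then $\delta(y)>\delta(x)$. The converse holds in all electorates of a certain size, which depends only on $s$.*

*Proof.* Suppose that $x$ is in the old outcome and $y$ is in the new one. The total score of $y$ minus that of $x$ is at most $0$ before the change and at least $0$ after it. If $\delta(y)\leq\delta(x)$, it is $0$ both times. Then both alternatives lie in both outcomes, and (1) fails.

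Conversely, suppose $\delta(y)>\delta(x)$. Then some ballot has non-constant scores. Rename it so that $x$ and $y$ have the two highest scores, and take its $2(m-2)!$ renamings that preserve $\{x,y\}$. In this block of ballots, $x$ and $y$ tie and are strictly ahead of all other alternatives.

Let the other voters cast $K$ copies of the block, together with $\sigma(Q)$ for each permutation $\sigma\neq\mathrm{id}$. For large $K$, the outcome is $\{x,y\}$ under $Q$ and $\{y\}$ under $R$, so (1) holds. There are finitely many choices of $Q,R,x,y$, so one $K$ serves for all. ∎

In checking Axioms 1–3 for a positional scoring rule, we may therefore read "$R$ is as good as $Q$ for $P$" as
$$\delta(x)\geq\delta(y)\quad\text{for all }(x,y)\in P. \tag{2}$$
The lemma also shows that counting rules satisfy Positional Monotonicity.

### 3.1 The Four-Grade Class

We begin with the positive result.

**Theorem 3.** *Every rule in the Four-Grade Class satisfies Sincerity.*

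*Proof.* Let $P\neq\emptyset$ and $Q$ be given. For each $y\in P^\circ$, choose $y^+\in P^+$ above $y$ and $y^-\in P^-$ below $y$. By Definition 3, there is a pair $(u_y,d_y)\in\{0,1\}^2$ with $g(u_y,d_y)=s_Q(y)$. Put
$$R=\big(P\cap(P^+\times P^-)\big)\ \cup\ \{(y^+,y)\mid u_y=1\}\ \cup\ \{(y,y^-)\mid d_y=1\}.$$
Every path of length two in $R$ has the form $y^+,y,y^-$, and $(y^+,y^-)\in R$. So $R$ is a partial order, and it is sincere for $P$.

In $R$, each member of $P^+$ is above some member of $P^-$ and below nothing, so it scores $1$. Likewise, each member of $P^-$ scores $0$. Each $y\in P^\circ$ scores $g(u_y,d_y)=s_Q(y)$. As all scores lie in $[0,1]$, we have $\delta\geq0$ on $P^+$, $\delta=0$ on $P^\circ$, and $\delta\leq0$ on $P^-$. Every pair in $P$ leads from $P^+\cup P^\circ$ to $P^\circ\cup P^-$, so (2) holds. ∎

Voters may still have to think about what to leave out. They can, however, do so in equilibrium without anybody making a false statement.

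**Corollary 4.** *Fix a rule in the Four-Grade Class. Suppose that each voter has finitely many types, each with a non-constant utility function on $A$, and that types and the tie-breaking order are drawn from any common prior. Then there is a Bayes–Nash equilibrium in which every type casts only sincere ballots.*

*Proof.* Restrict each type to the ballots that are sincere for the weak order induced by its utilities. This finite game has a mixed equilibrium. By Theorem 3, no excluded ballot does better than all permitted ones. ∎

For the converse of Theorem 3, we first determine what Local Monotonicity requires.

**Lemma 5.** *For $m\geq4$, every positional scoring rule that satisfies Local Monotonicity is a counting rule.*

*Proof.* Call $e=(a,b)\in Q$ a *cover* if no alternative lies between $a$ and $b$. Removing it leaves a preference $Q-e$. By Lemma 2 and Local Monotonicity, $s_Q-s_{Q-e}$ takes a constant value outside $\{a,b\}$. It is at least that value at $a$, and at most that value at $b$.

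We claim that the scores can be shifted so that $s_\emptyset=0$ and all these constants are $0$. We use induction on $|Q|$. Each cover of $Q$ prescribes a unique shift of $s_Q$, and we must show that any two covers $e$ and $f$ prescribe the same one. The shifted scores then remain positional, because the construction does not refer to names.

If some alternative $z$ occurs in neither cover, then $s_{Q-e}(z)=s_{Q-e-f}(z)=s_{Q-f}(z)$, so the shifts agree. Otherwise $m=4$, $e=(a,b)$, and $f=(c,d)$, with the four alternatives distinct. Any third cover shares an alternative with each of $e$ and $f$, so it agrees with both by the previous case. If there is no third cover, then $Q=\{e,f\}$. The prescriptions are now $s_Q(c)=s_{\{f\}}(c)$ and $s_Q(a)=s_{\{e\}}(a)$, which coincide because $s$ is positional. This proves the claim.

Now fix $Q$ and $x$, and let $U$ and $D$ be the sets of alternatives above and below $x$. Define
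$$Q_x=(U\times\{x\})\cup(\{x\}\times D)\cup(U\times D). \tag{3}$$
This is a preference contained in $Q$. If $Q\neq Q_x$, then some cover of $Q$ lies outside $Q_x$, since $Q$ is the transitive closure of its covers. That cover does not involve $x$, so removing it changes neither the score of $x$ nor the sets $U$ and $D$. Repeating this gives $s_Q(x)=s_{Q_x}(x)$, which depends only on $|U|$ and $|D|$. Call it $g(|U|,|D|)$.

Finally, every pair of $Q_x$ that involves $x$ is a cover. Removing one such pair shows that $g$ is nonincreasing in $u$ and nondecreasing in $d$. ∎

**Theorem 6.** *Let $m\geq4$. A nontrivial voting rule satisfies Anonymity, Neutrality, Reinforcement, Continuity, Local Monotonicity, and Linear Sincerity if, and only if, it belongs to the Four-Grade Class. The same holds with Sincerity in place of Linear Sincerity.*

*Proof.* Rules in the class satisfy all the axioms by Theorem 1, Lemma 2, and Theorem 3. Conversely, a rule satisfying the axioms is a counting rule by Theorem 1 and Lemma 5. As it is nontrivial, we may rescale $g$ so that its largest value is $g(0,m-1)=1$ and its smallest is $g(m-1,0)=0$.

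Let $Q$ be a linear order with $x$ first and $z$ last. Apply Linear Sincerity to a linear order $P$ that ends with $x,z$. By (2), the resulting ballot has $s_R(x)-s_R(z)\geq1$, so $s_R(x)=1$. Since $d_R(x)\leq1$, we get $g(0,1)=1$. Taking instead a $P$ that begins with $x,z$ gives $s_R(z)=0$ with $u_R(z)\leq1$, so $g(1,0)=0$. Condition 1 of Definition 3 follows from the monotonicity of $g$.

For condition 2, let $u,d\geq1$ and suppose $\gamma=g(u,d)\notin\{0,1,g(0,0)\}$. Let $Q$ be a ballot of the form (3), in which an alternative $y$ has a set $U$ of size $u$ above it and a set $D$ of size $d$ below it. The members of $U$ score $1$, those of $D$ score $0$, and the isolated alternatives score $g(0,0)$. So $y$ is the only alternative with score $\gamma$.

Pick $x\in U$ and $z\in D$. Let $P$ rank $x$ first, $z$ last, and the other alternatives in between, from the *lowest* $Q$-score to the highest. Let $R\subseteq P$ be as good as $Q$ for $P$. Then $\delta$ is nonincreasing along $P$, while $\delta(x)\leq0\leq\delta(z)$. Hence $\delta=0$, that is, $s_R=s_Q$.

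Under a counting rule, an alternative never scores less than one that is below it in the ballot. The alternatives between $x$ and $y$ in $P$ score less than $y$, so none of them is above $y$ in $R$. Those between $y$ and $z$ score more than $y$, so none of them is below $y$ in $R$. Thus $u_R(y)\leq1$ and $d_R(y)\leq1$. As $s_R(y)=\gamma\notin\{0,1,g(0,0)\}$, it follows that $\gamma=g(1,1)$. ∎

We can now say which classical rules carry over to partial orders. A *classical scoring rule* is given by a non-constant vector $w_1\geq\dots\geq w_m$. A rule on $\mathcal D$ *extends* it if the two agree on all profiles of linear orders. Every classical scoring rule has an extension satisfying the first five axioms of Theorem 6, for instance the counting rule with $g(u,d)=w_{u+1}$.

**Corollary 7.** *For $m\geq4$, a classical scoring rule has an extension satisfying all the axioms of Theorem 6 if, and only if, its vector has at most four distinct entries.*

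*Proof.* By Lemma 2, applied to linear orders, $w_k=w_{k+1}$ exactly when swapping positions $k$ and $k+1$ in a ballot never changes the outcome. So the rule determines which entries of $w$ are equal. A rule in the Four-Grade Class induces the vector with entries $g(k-1,m-k)$, of which at most four are distinct.

Conversely, rescale so that $w_1=1$ and $w_m=0$. Choose $\mu\in\{w_2,\dots,w_{m-1}\}$ and $\iota\in[0,1]$ so that all entries lie in $\{0,1,\mu,\iota\}$. Set $g(0,0)=\iota$ and, for $u,d\geq1$,
$$g(0,d)=1,\qquad g(u,0)=0,\qquad g(u,d)=\operatorname{median}(w_{u+1},\,\mu,\,w_{m-d}).$$
This function has the required monotonicity, and $g(1,1)=\mu$. So it defines a rule in the Four-Grade Class. Moreover, $g(k-1,m-k)=w_k$ for all $k$. ∎

Thus every $k$-approval rule extends, whereas the Borda rule extends for four alternatives but not for five or more. For Plurality and Anti-Plurality, the extension is almost unique.

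**Corollary 8.** *For $m\geq4$, the extensions of Plurality satisfying the axioms of Theorem 6 are the rules obtained from Uniform Plurality by giving isolated alternatives a fixed score in $[0,1]$. The same holds for Anti-Plurality and Uniform Anti-Plurality.*

*Proof.* For Plurality and $u\geq1$, we have $g(u,d)\leq g(u,m-1-u)=0$. For Anti-Plurality and $d\geq1$, we have $g(u,d)\geq g(m-1-d,d)=1$. Definition 3 fixes all other values except $g(0,0)$, which is free. ∎

Strong Sincerity singles out these two rules and their mixtures.

**Theorem 9.** *Let $m\geq4$. A nontrivial voting rule satisfies Anonymity, Neutrality, Reinforcement, Continuity, Local Monotonicity, and Strong Sincerity if, and only if, it belongs to the Simple Four-Grade Class.*

*Proof.* A rule satisfying the axioms belongs to the Four-Grade Class. Given $u,d\geq1$, construct $Q,x,y,z$ as in the proof of condition 2 in Theorem 6, and let $P=\{(x,y),(y,z),(x,z)\}$. Since $P\subseteq Q$, Strong Sincerity forces $R=P$. Then $\delta(x)=\delta(z)=0$, so (2) gives $\delta(y)=0$. This says that $g(u,d)=g(1,1)$.

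Conversely, take a rule in the simple class. Given $P\neq\emptyset$ and $Q$, put
$$R=\{(x,y)\in P\mid x\in P^+\cup(A\setminus B(Q))\text{ and }y\in P^-\cup(A\setminus T(Q))\}.$$
This relation is transitive, and it contains both $Q\cap P$ and $P\cap(P^+\times P^-)$. So members of $P^+$ score $1$ and members of $P^-$ score $0$. An alternative in $P^\circ$ is in $T(R)$ exactly when it is in $T(Q)$, and in $B(R)$ exactly when it is in $B(Q)$. Its score is therefore unchanged, and (2) follows as in Theorem 3. ∎

On linear orders, these rules use the vectors $(1,\mu,\dots,\mu,0)$. These are the convex combinations of Plurality and Anti-Plurality, known as best–worst rules (García-Lapresta et al., 2010).

### 3.2 Weak Orders

A weak order also lets a voter withhold comparisons, namely by declaring ties. We now show that this is not enough. A voter is a *dictator* in $N$ if, for every $a\in A$, her ballot $[a]$ yields the outcome $\{a\}$ whatever the others report.

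**Theorem 10.** *Let $m\geq4$, and let $F$ be a neutral voting rule on $\mathcal W$ that satisfies either*

*(a) Sincerity, or*

*(b) Linear Sincerity and Positional Monotonicity.*

*Then, for every electorate $N$, either $F$ returns $A$ on all profiles for $N$, or there is a dictator in $N$.*

Under (a), inventing a strict preference between indifferent alternatives counts as a lie. Under (b), true preferences are linear, so the only lies are reversals. Both hypotheses supply each voter with certain useful ballots, and the proof uses nothing else about them.

**Lemma 11.** *Under the hypotheses of Theorem 10, fix $N$ and $i\in N$. To each linear order $L$ we can assign ballots $p_i(L)$ and $t_i(L)$, in a way that commutes with renaming alternatives, so that the following hold whenever $L$ begins with $a,b,c$.*

1. *$[a]$ is as good as every ballot for $[a]$.*
2. *$p_i(L)$ is as good as every ballot for $[ab]$, and as good as $p_i(L^{ab})$ for $[a]$.*
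3. *$t_i(L)$ is as good as every ballot for $[abc]$, and as good as $p_i(L^{bc})$ for $[a]$.*
4. *Changing $t_i(L^{bc})$ to $t_i(L)$ cannot replace $b$ by $c$.*

*Proof.* We drop the index $i$. We choose each ballot for one $L$ and define it for the other linear orders by renaming. By Neutrality, its defining property then holds for every $L$.

*Case (a).* A weak order with two classes has no sincere ballot in $\mathcal W$ other than itself. This gives item 1, and also item 2 with $p(L)=[ab]$.

Let $P$ be the weak order with classes $\{a\}$, $\{b,c\}$, and the rest. Let $t(L)$ be sincere for $P$ and as good as $[ac]$ for $P$. As a weak order contained in $P$, it is unchanged when $b$ and $c$ are exchanged. This gives item 4, and it shows that $t(L)$ is also as good as $[ab]$ for $P$. Whenever some ballot yields a winner in $\{a,b,c\}$, so does $[ab]$ or $[ac]$, and hence so does $t(L)$. Whenever $[ac]$ yields $a$, so does $t(L)$. This gives item 3.

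*Case (b).* Let $p(L)$ be sincere for $L$ and as good as $[b]$ for $L$. Let $t(L)$ be sincere for $L$ and as good as $p(L^{bc})$ for $L$. Fix the other ballots and $\tau$. Write $\varphi(Q)$ for the $\tau$-winner when $i$ casts $Q$, and $O$ for the range of $\varphi$.

For item 1, suppose $a\in O$ and $\varphi([a])=y\neq a$. Linear Sincerity gives a ballot $R$ with $\varphi(R)=a$ that is contained in a linear order beginning with $a,y$. Changing $R$ to $[a]$ neither demotes $a$ nor promotes $y$, which contradicts Positional Monotonicity.

Next, let $R\subseteq L$ be a weak order and let $(x,y)\in L$. Changing $R^{xy}$ to $R$ demotes at most $y$ and promotes at most $x$. Hence
$$\varphi(R^{xy})=x\quad\text{implies}\quad\varphi(R)=x. \tag{4}$$
This gives item 4 and the second part of item 2.

If $b\in O$, then $\varphi([b])=b$, so $\varphi(p(L))\in\{a,b\}$. If $a\in O$ and $b\notin O$, the same argument for $L^{ab}$ gives $\varphi(p(L^{ab}))=a$, so $\varphi(p(L))=a$ by (4). This completes item 2.

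The second part of item 3 holds by the choice of $t(L)$. If $a$ or $c$ is in $O$, then $\varphi(p(L^{bc}))\in\{a,c\}$, so $\varphi(t(L))\in\{a,b,c\}$. If $b$ is the only one of the three in $O$, the same argument for $L^{bc}$ gives $\varphi(t(L^{bc}))=b$, so $\varphi(t(L))=b$ by (4). ∎

The proof of the theorem uses decisive coalitions, in the manner of Arrow (1951).

*Proof of Theorem 10.* Fix $N$ and four alternatives $a,b,c,d$. For distinct $x,y,z$ among these, let $xyz$ denote the linear order that lists $x,y,z$, then the fourth of them, and then all remaining alternatives in a fixed order. A coalition *votes* $p(xyz)$ if each member $i$ casts $p_i(xyz)$. We use $t(xyz)$ in the same way.

Call a change of ballots *$S$-safe* if, for every $\tau$, an old $\tau$-winner in $S$ implies a new $\tau$-winner in $S$. By changing one ballot at a time, we see from Lemma 11 that the following changes are safe for every coalition. In the first row, $x$ may be any alternative.

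| From | To | $S$ |
|---|---|---|
| any ballots | $[x]$ | $\{x\}$ |
| any ballots | $p(xyz)$ | $\{x,y\}$ |
| any ballots | $t(xyz)$ | $\{x,y,z\}$ |
| $p(yxz)$ | $p(xyz)$ | $\{x\}$ |
| $p(xzy)$ | $t(xyz)$ | $\{x\}$ |

By (1), an $S$-safe change from outcome $X$ to outcome $Y$ has the following property, which we use throughout:
$$X\cap S\neq\emptyset\quad\text{implies}\quad Y\cap S\neq\emptyset\ \text{ and }\ Y\subseteq X\cup S.$$

*Claim.* Fix the ballots outside a coalition, and suppose that they are unchanged when $x$ and $y$ are exchanged. Let $G(\cdot)$ be the outcome as a function of the coalition's vote. If $x\in G([x])$, then $x\in G(p(xyz))$. If also $G([z])=\{z\}$, then $G([x])\subseteq\{x,y,z\}$.

To see this, note that $G(p(xyz))$ meets $\{x,y\}$, and that $G(p(yxz))$ is its image under the exchange. So one of the two sets contains $x$. By the fourth row of the table, $G(p(xyz))$ does. The fifth row gives $x\in G(t(xzy))$, and the first gives $G([x])\subseteq G(t(xzy))$. If $G([z])=\{z\}$, the third row gives $G(t(xzy))\subseteq\{x,y,z\}$. This proves the Claim.

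*Step 1: unanimity.* Suppose that some outcome $X$ differs from $A$, and take $x\in X$. If all voters change to $[x]$, the new outcome contains $x$ and is contained in $X$. It is also invariant under all permutations fixing $x$, so it equals $\{x\}$. By Neutrality, unanimous ballots $[x]$ yield $\{x\}$ for every $x$.

Call a coalition *decisive* if, for every $x$, it obtains $\{x\}$ by voting $[x]$, whatever the others do. We have shown that $N$ is decisive.

*Step 2: for every coalition $C$, either $C$ or $N\setminus C$ is decisive.* Let $N\setminus C$ vote $[a]$, and let $G$ be the outcome as a function of the vote of $C$. Then $G([a])=\{a\}$. Put $H=G([b])$.

If $H=\{b\}$, then $C$ is decisive. Indeed, suppose some $x\neq b$ were in an outcome while $C$ votes $[b]$. It would stay there when the others change to $[x]$, which by Neutrality contradicts $H=\{b\}$. Likewise, if $H=\{a\}$, then $N\setminus C$ is decisive.

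Suppose that $H$ is neither set. It contains some $x\neq a$, so $x\in G([x])$, and Neutrality gives $b\in H$. Arguing in the same way for the other coalition gives $a\in H$. The Claim yields both $H\subseteq\{b,c,a\}$ and $H\subseteq\{b,d,a\}$. So $H=\{a,b\}$, and $G([x])=\{a,x\}$ for all $x$. Every value of $G$ includes some $G([x])$, and therefore contains $a$.

The change from $[b]$ to $p(bcd)$ shows that $G(p(bcd))\subseteq\{a,b,c\}$, and this set contains $b$ by the Claim. Hence $G(t(bdc))\subseteq\{a,b,c\}$. Now let $\tau$ begin with $d,a$. The $\tau$-winner is $d$ when $C$ votes $[d]$, and it is $a$ when $C$ votes $t(bdc)$. This is impossible, because the change is $\{b,c,d\}$-safe.

*Step 3: a minimal decisive coalition has one member.* It cannot be empty. Suppose that it splits into non-empty parts $C_1$ and $C_2$, and let $C_3$ be its complement. By minimality and Step 2, the union of any two of $C_1,C_2,C_3$ is decisive.

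Let $W$ be the outcome when the three coalitions vote $[a]$, $[b]$, and $[c]$, respectively. If $W$ contains an alternative $x\notin\{a,b,c\}$, then it contains all of $a,b,c$. This is because $x$ remains in the outcome when any one coalition changes to $[x]$, and Neutrality applies. In every case, then, $W$ meets $\{a,b,c\}$. After renumbering the coalitions, we may assume $c\in W$.

Applied to $C_3$, the Claim gives $W\subseteq\{c,d,a\}$ and $W\subseteq\{c,d,b\}$. So $a\notin W$, hence $d\notin W$, and therefore $W=\{c\}$.

Keep $C_3$ at $[c]$, and let $E(\cdot,\cdot)$ be the outcome as a function of the votes of $C_1$ and $C_2$. For distinct $x,y\in\{a,b,d\}$, we know that
$$E([x],[x])=\{x\},\qquad E([x],[y])=\{c\}. \tag{5}$$

Let $V$ be any vote of $C_1$ in which each member $i$ casts $t_i(abd)$ or $t_i(adb)$. The change from $[b]$ to $V$ is $\{a,b,d\}$-safe, so $E(V,[b])\subseteq\{a,b,d\}$. If this outcome contained some $x\neq b$, then so would $E([x],[b])$, contrary to (5). Thus $E(V,[b])=\{b\}$, and therefore
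$$E(V,p(bda))\subseteq\{b,d\}. \tag{6}$$

We show that $b\in E(t(abd),p(bda))$. Otherwise this outcome is $\{d\}$. Exchanging $b$ and $d$ gives $E(t(adb),p(dba))=\{b\}$, and hence $b\in E(t(adb),p(bda))$. Let $\tau$ begin with $b$, and change the members of $C_1$ from $t(adb)$ to $t(abd)$ one at a time. The $\tau$-winner starts as $b$ and stays in $\{b,d\}$ by (6). By item 4 of Lemma 11, it cannot move from $b$ to $d$. So $b\in E(t(abd),p(bda))$ after all.

The change of $C_2$ from $p(bda)$ to $t(bad)$ is $\{b\}$-safe, so
$$b\in E(t(abd),t(bad))\subseteq\{b,d\}.$$
But (5) is symmetric in the two coalitions. Exchanging the roles of $C_1$ and $C_2$, and of $a$ and $b$, the same argument shows that $a\in E(t(abd),t(bad))$. This contradiction completes Step 3. The sole member of a minimal decisive coalition is a dictator. ∎

The following examples show that the assumptions are needed.

*Three alternatives.* Uniform Plurality on $\mathcal W$ satisfies both (a) and (b) when $m=3$. Here $|P^\circ|\leq1$, so the two-class ballot with top $P^+\cup(P^\circ\cap T(Q))$ is sincere, and it satisfies (2).

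*No Neutrality in (a).* Fix $c\in A$. Elect $c$ if it is in the top of voter 1, and otherwise elect the alphabetically first top alternative of voter 2. Voter 2 does best by reporting her true preference. Voter 1 can sincerely impose $c$ unless it is among her worst alternatives, and she can sincerely decline to unless it is among her best. So the rule is sincere, and it has no dictator.

*No monotonicity in (b).* Give a point to the members of the first, third, fifth, … class of each ballot. A voter with a linear order can award points to any set that contains her first and excludes her last choice, by cutting her ranking into suitable intervals. By (2), the rule satisfies Linear Sincerity.

*Blank ballots in (a).* Elect the top of voter 2 if voter 1 votes blank, and the top of voter 3 otherwise. This rule would be sincere if a blank ballot counted as sincere.

It also takes only a small step beyond weak orders to escape the theorem. A *semiorder* (Luce, 1956) is a preference of the form $\{(x,y)\mid v(x)>v(y)+1\}$ for some $v:A\to\mathbb R$. In a semiorder $P$, an alternative $x$ maximising $v$ is above every non-top alternative. The ballot $\{x\}\times\big(P^-\cup(P^\circ\setminus T(Q))\big)$ is then a sincere semiorder, and it satisfies (2) under Uniform Plurality. So this rule satisfies Sincerity on the language of semiorders.

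### 3.3 Condorcet Rules

Finally, partial orders do not help rules based on pairwise majorities. A rule is *Condorcet-consistent* if it returns $\{c\}$ whenever, for each $y\neq c$, more ballots contain $(c,y)$ than $(y,c)$. The argument below is in the spirit of Woodall's (1997) results on the effect of later preferences.

**Proposition 12.** *No Condorcet-consistent voting rule on $\mathcal D$ satisfies Linear Sincerity.*

*Proof.* Take nine linear ballots: three begin with $a,b,c$, three with $b,c,a$, and three with $c,a,b$. Let $x$ be in the outcome. By the cyclic form of this construction, we may assume $x\notin\{b,c\}$. Let $L$ be a linear order beginning with $x,c$.

One at a time, replace the three ballots of the first kind and one of the second kind by ballots that are sincere for $L$ and as good as the originals for $L$. Then $x$ stays in the outcome. In the final profile, $c$ beats $x$ by at least five ballots to at most four, and it beats $b$ by at least three to two. It beats every other alternative by at least five to none. So the outcome must be $\{c\}$, a contradiction. ∎

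## 4 Conclusion

For four or more alternatives, the possibility of making lies unnecessary depends on the ballot language. Weak orders leave a neutral rule with the choice between triviality and dictatorship. Partial orders admit a class of simple anonymous and neutral rules, which includes Uniform Plurality and Uniform Anti-Plurality. Table 1 collects the results.

**Table 1.** Results for $m\geq4$. "Standard" stands for Anonymity, Neutrality, Reinforcement, and Continuity. Trivial rules are omitted.

| Ballots | Axioms | Result |
|---|---|---|
| Partial orders | Standard, Local Monotonicity, (Linear) Sincerity | Four-Grade Class (Thm. 6) |
| Partial orders | Standard, Local Monotonicity, Strong Sincerity | Simple Four-Grade Class (Thm. 9) |
| Partial orders | Condorcet consistency, Linear Sincerity | No rule (Prop. 12) |
| Weak orders | Neutrality, Sincerity | Dictator (Thm. 10a) |
| Weak orders | Neutrality, Positional Monotonicity, Linear Sincerity | Dictator (Thm. 10b) |

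Two questions remain open. Our bound of four scores uses Local Monotonicity and Reinforcement, and we do not know whether the Borda rule for many alternatives has a sincere extension without them. It would also be interesting to determine exactly which ballot languages between weak orders and semiorders escape Theorem 10.
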